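\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\SR}{S\mathcal{R}}
\newcommand{\hSR}{S\hat{\mathcal{R}}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\clip}{clip}

\title{\LARGE\bf Minimax Episodic Learning of Nonstationary Zero-Sum Games\\ from Expert Game Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A player who does not know her payoffs may still hold several imperfect models of them. Pan and Zhu studied a zero-sum game that changes over $K$ episodes of $T$ rounds and is an unknown linear combination of $S$ revealed expert games. They bounded the saddle-point regret by $\tO(S\sqrt{KT})$ under a growth condition on the design matrix. We remove that condition and improve the bound to $\tO(\min\{n_1,S\}^{1/4}\sqrt{SKT})$, where $n_1$ is the number of actions of the learner. This is at most $\tO(S^{3/4}\sqrt{KT})$. It holds with high probability against every opponent and does not depend on the number of the opponent's actions. Such a rate was previously known for linear contextual bandits, where there is no simultaneous move by an opponent. We also prove a matching lower bound, for opponents with sufficiently many actions, in which all expert games are fixed and disclosed before play. This has no counterpart in bandits, where fixed contexts permit $\tO(\sqrt{SKT})$ regret. We show that this smaller rate is attainable in games when the opponent does not react to the play.
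\end{abstract}

\section{INTRODUCTION}

The predictions of game theory are only as reliable as the payoffs on which they rest. In practice a player often has a collection of candidate models, supplied by simulators or by past experience, and must learn during play how to combine them. Pan and Zhu \cite{pan} formalized this task for zero-sum matrix games. Each of $K$ episodes begins with the disclosure of $S$ \emph{expert games} of size $n_1\times n_2$. The true game, a linear combination of them with fixed unknown coefficients, is then played for $T$ rounds with noisy feedback. Their algorithm \texttt{OFULinMat} falls short of the values of the games by a total of $\tO(S\sqrt{\kappa KT})$, provided the determinant of its design matrix grows by at most a factor $\kappa$ per episode.

When the opponent has one action, the task is a linear contextual bandit, and the role of the dimension $S$ is now understood. Write
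\[
N=KT,\qquad n=\min\{n_1,S\}.
\]
Up to logarithms, the optimal bandit regret is $\sqrt{SN}$ if the contexts are fixed in advance \cite{auer,chu}. Jin \cite{jin} recently showed that it is $n^{1/4}\sqrt{SN}$ if the contexts adapt to the history. Neither result covers games. The expert games may well be fixed in advance, but the column that matters is chosen adaptively and stays hidden until the learner has moved. To our knowledge, the best bound available for games has been $\tO(\sqrt{nSN})$.

We establish the following.
\begin{itemize}
\item[1)] Saddle-point regret $\tO(n^{1/4}\sqrt{SN})$ is attainable against every opponent, with no dependence on $\kappa$ or $n_2$ (Theorem \ref{thm:upper}).
\item[2)] This rate is optimal for long horizons and $n_2\ge 2^{\sqrt n}$, even if the learner knows all the expert games from the start (Theorem \ref{thm:lower}). Corollary \ref{cor:minimax} gives the minimax regret for every split of the horizon into episodes.
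\item[3)] If the games and the opponent's strategies are fixed in advance and the noise is independent, regret $\tO(\sqrt{SN})$ is attainable (Theorem \ref{thm:passive}).
\end{itemize}
Throughout, $\tO$ and $\tilde\Theta$ hide factors polylogarithmic in $S,n_1,K,T$ and the norm bound $B$. They never hide a dependence on $n_2$.

The results bear on the security games that motivated \cite{pan}. An attacker who selects a set of nodes has exponentially many actions, so even a factor $\ln n_2$ would be costly. The last two results also show that testing a defense against a stationary attacker can understate the regret by a power of the dimension.

Section \ref{sec:problem} sets up the problem and Section \ref{sec:related} reviews earlier work. Section \ref{sec:theory} contains the algorithms, the statements of all results, and the proofs of the upper bounds. Section \ref{sec:case} analyzes a family of games that proves the lower bound, and Section \ref{sec:conclusion} concludes.

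\section{PROBLEM FORMULATION}\label{sec:problem}

\subsection{Games with Side Information}
We use the model of \cite{pan} and number the rounds consecutively, $t=1,\dots,N$. The learner $\mathrm P_1$ chooses rows and maximizes. The opponent $\mathrm P_2$ chooses columns. Let $z_{t,ij}\in[0,1]^S$ list the $(i,j)$ entries of the $S$ expert games in force at round $t$. These vectors are constant within an episode and are revealed when it starts. For $\theta\in\R^S$, let $M_t(\theta)$ be the matrix with entries $\ip{\theta}{z_{t,ij}}$. The true game is $M_t=M_t(\theta^*)$ for a fixed unknown $\theta^*$.

\begin{assumption}\label{ass}
We have $\|\theta^*\|_2\le B$ for a known $B\ge1$. Any two entries in the same column of $M_t$ differ by at most $1$.
\end{assumption}

These are Assumptions 1 and 2(a) of \cite{pan}. Their Assumption 2(b), which introduces $\kappa$, is not needed.

\subsection{Learning Protocol}
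In round $t$ the players choose mixed strategies $\mu_t,\nu_t$ and independently draw $i_t\sim\mu_t$ and $j_t\sim\nu_t$. Both then observe $(i_t,j_t)$ and the payoff
\[
r_t=y_t(i_t)+\eta_t,\qquad\text{where}\quad z_{t,i}:=z_{t,ij_t},\quad y_t(i):=\ip{\theta^*}{z_{t,i}} .
\]
Let $\mathcal G_t$ be generated by everything before round $t$, the current expert games, $\nu_t$ and $j_t$. Given $\mathcal G_t$, the row $i_t$ has law $\mu_t$. Given $\mathcal G_t$ and $i_t$, the noise $\eta_t$ is sub-Gaussian with variance proxy $1$. Here $\zeta$ has variance proxy $\sigma^2$ if $\E\exp(u\zeta)\le\exp(u^2\sigma^2/2)$ for all $u\in\R$. We will use the standard consequence
\begin{equation}\label{eq:square}
\E\exp(u\zeta^2)\le(1-2u\sigma^2)^{-1/2}\qquad(0\le 2u\sigma^2<1).
\end{equation}
The opponent may know $\theta^*$ and use the entire past. Unless stated otherwise, the expert games may also depend on the past. The learner knows $K$ and $T$.

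\subsection{Performance Metric}
The pseudo saddle-point regret and the saddle-point regret are
\[
\hSR=\sum_{t=1}^N\big(\val(M_t)-\mu_t^\top M_t\nu_t\big),\qquad
\SR=\E\,\hSR=\E\sum_{t=1}^N\big(\val(M_t)-r_t\big).
\]
Assumption \ref{ass} gives $\hSR\le N$. A \emph{policy} $\pi$ assigns a mixed strategy $\pi_t$ to each round, as a function of $t$ and the current expert games. For a finite class $\Pi$ of policies, let
\[
\mathcal R(\Pi)=\max_{\pi\in\Pi}\sum_{t=1}^N\ip{\pi_t-\mu_t}{y_t}.
\]
Two classes will be used.
\begin{itemize}
\item $\Pi_{\rm sp}$ has one policy for each $\theta$ in a $1/(N\sqrt S)$-net of the ball of radius $B$. That policy plays the maximin strategy of $M_t(\theta)$ of least Euclidean norm. We can take $|\Pi_{\rm sp}|\le(1+2BN\sqrt S)^S$.
\item $\Pi_{\rm ep}$ consists of the $n_1^K$ policies that play one fixed row in each episode. Thus $\mathcal R(\Pi_{\rm ep})$ is the episodic external regret, and $\SR\le\E\,\mathcal R(\Pi_{\rm ep})$.
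\end{itemize}

\section{RELATED WORK}\label{sec:related}

\subsection{Learning with an Ensemble of Models}
The bound of \cite{pan} comes from optimism over the confidence ellipsoids of Abbasi-Yadkori, P\'al and Szepesv\'ari \cite{abbasi}. For linear mixture Markov games, Chen, Zhou and Gu \cite{chen} obtain regret linear in the dimension and show that this is necessary when the action sets are unrestricted. A different route is to run \texttt{Exp4} \cite{exp4} over $\Pi_{\rm sp}$, which for bounded payoffs gives $\tO(\sqrt{n_1SN})$. The better of the two approaches yields $\tO(\sqrt{nSN})$, and we improve on it by the factor $n^{1/4}$.

\subsection{Linear Contextual Bandits}
The closest work is that of Jin \cite{jin}, who proves the rate of Theorem \ref{thm:upper} in expectation for $n_2=1$. Two ideas in our upper bound are due to that paper: enumerating short lists of \emph{repairs} to a ridge estimate, and using a bonus to transfer uncertainty to the actions actually played. Its algorithms need to see the available feature vectors before acting, both to repair and to compute an exploration design. In a game those vectors depend on $j_t$, and repairing every column instead would bring $\ln n_2$ into the bound. We repair after the move, pass the result to a full-information learner, and aggregate without an exploration design. The aggregation uses a leverage bonus as in \cite{zimmert,jin} and centered features as in \cite{semi}.

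The lower bound of \cite{jin} correlates a newly displayed action with the learner's estimation error while preserving the law of the display. We apply this principle to the opponent's move. The construction itself has to be different. Our games are fixed in advance, and their value is a minimum over all columns, including those the opponent never plays. Theorem \ref{thm:passive} borrows the separation of data into layers from \cite{auer,chu}, with telescoping bonuses in place of action elimination.

\subsection{Learning in Games with Bandit Feedback}
O'Donoghue, Lattimore and Osband \cite{odonoghue} bound the regret against the value of a single unknown matrix. Instance-dependent logarithmic and polylogarithmic guarantees for a single game appear in \cite{ito,zhang}. Games with contexts are treated in \cite{sessa} for kernelized payoffs and in \cite{xiang} for payoffs with a separate parameter for each action pair. Our concern is the worst-case dependence on the size of the ensemble.

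\section{THEORETICAL ANALYSIS}\label{sec:theory}

Confidence intervals obtained from an ellipsoid are about $\sqrt S$ standard deviations wide. We use narrower intervals and maintain a family of \emph{advisers}, each of which guesses where these intervals fail. A master learns to compete with the adviser that guesses correctly.

Fix $\delta\in(0,1)$ and set
\begin{equation}\label{eq:param}
\beta=10\Big(S\ln(3B^2NS)+\ln\frac8\delta\Big),\qquad
\ell=\ln\frac{24n_1N}{\delta},\qquad
\alpha=\min\big\{(n\ell)^{1/4},\sqrt\beta\big\}.
\end{equation}
Note that $\alpha\ge1$ and $\ln|\Pi_{\rm sp}|\le\beta$. We write $\clip$ for projection onto $[-1,1]$, and $C,c$ for positive universal constants.

\subsection{Repaired Confidence Intervals}
Let
\[
V_t=B^{-2}I+\sum_{s<t}z_{s,i_s}z_{s,i_s}^\top,\qquad
w_t(i)=\|z_{t,i}\|_{V_t^{-1}},\qquad
\omega_t(i)=\min\{1,\alpha w_t(i)\}.
\]
Let $i_t^\circ$ be the first row minimizing $w_t$. An estimate $\theta$ defines a surrogate for the played column,
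\[
u_t^\theta(i)=\clip\,\ip{\theta}{z_{t,i}-z_{t,i_t^\circ}}.
\]
Call $\theta$ \emph{accurate at $t$} if $|\ip{\theta-\theta^*}{z_{t,i}}|\le\alpha w_t(i)$ for every row $i$. In that case
\begin{equation}\label{eq:clip}
\big|u_t^\theta(i)-\big(y_t(i)-y_t(i_t^\circ)\big)\big|\le2\omega_t(i)\qquad\text{for all }i.
\end{equation}
Indeed, the error before clipping is at most $2\alpha w_t(i)$. The target lies in $[-1,1]$, so clipping does not increase the error and makes it at most $2$.

Following \cite{jin}, a \emph{repair} is a triple $(t,i,\sigma)\in[N]\times[n_1]\times\{\pm1\}$. It acts by
\[
\theta\ \leftarrow\ \theta+\sigma\alpha V_t^{-1}z_{t,i}/w_t(i),
\]
and does nothing if $w_t(i)=0$. The triple does not name a column, because it is applied after $j_t$ is seen. Let $\mathcal E$ be the set of ordered lists of at most $p=\lceil\beta/\alpha^2\rceil-1$ repairs. Then $\ln|\mathcal E|\le p\ln(1+2n_1N)\le p\ell$.

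\subsection{The Algorithms}

\subsubsection{The Full-Information Learner}
We write \texttt{Hedge}$(\Pi)$ for exponential weights over $\Pi$. Before round $t$ it proposes the weighted average $\mu'_t$ of the strategies $\pi_t$. Afterwards it receives a gain vector $\tilde y_t\in[-3,9]^{n_1}$. With the usual learning rate, every sequence of gains satisfies \cite[Theorem 2.2]{cbl}
\begin{equation}\label{eq:hedge}
\max_{\pi\in\Pi}\sum_t\ip{\pi_t-\mu'_t}{\tilde y_t}\le 9\sqrt{N\ln|\Pi|}.
\end{equation}

\subsubsection{The Master}
Each adviser $e\in\mathcal E$ proposes a strategy $\mu_t^e$ before round $t$. The master holds positive weights, initially all $1$, with normalization $P_t$. It plays $\mu_t=\sum_eP_t(e)\mu_t^e$. Put
\[
\Lambda=\ln(8|\mathcal E|/\delta),\qquad \gamma=\min\big\{1/7,\sqrt{\Lambda/(nN)}\big\}.
\]
Once $j_t$ is known, the master computes
\begin{align*}
\bar z_t&=\sum_i\mu_t(i)z_{t,i}, &
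\Sigma_t&=\sum_i\mu_t(i)(z_{t,i}-\bar z_t)(z_{t,i}-\bar z_t)^\top,\\
x_t^e&=\sum_i\mu_t^e(i)(z_{t,i}-\bar z_t), &
v_t^e&=(x_t^e)^\top\Sigma_t^+x_t^e,
\end{align*}
where $+$ denotes the pseudoinverse. Assumption \ref{ass} bounds only differences of payoffs by $1$, so we also subtract a baseline. It is the ridge prediction
\[
\bar r_t=\bar z_t^\top\bar V_t^{-1}\sum_{s<t}\bar z_sr_s,\qquad \bar V_t=B^{-2}I+\sum_{s<t}\bar z_s\bar z_s^\top .
\]
Round $t$ is \emph{regular} if $\|\bar z_t\|_{\bar V_t^{-1}}\le1$. In a regular round the weight of $e$ is multiplied by $\exp(g_t^e+\gamma h_t^e)$, where
\begin{equation}\label{eq:update}
\begin{aligned}
X_t^e&=(x_t^e)^\top\Sigma_t^+(z_{t,i_t}-\bar z_t)\,(r_t-\bar r_t),\\
g_t^e&=\ind\{\gamma v_t^e\le1\}\clip(\gamma X_t^e),\qquad
h_t^e=3\min\{1,\gamma v_t^e\}+4\ip{\mu_t^e}{\omega_t}.
\end{aligned}
\end{equation}
In the other rounds the weights do not change. Algorithm \ref{alg} assembles the parts.

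\begin{algorithm}[htbp]
\caption{\texttt{RepairLinMat}$(\Pi)$}\label{alg}
Give each $e\in\mathcal E$ weight $1$, an estimate $\theta^e=0$, and its own copy of \texttt{Hedge}$(\Pi)$\;
\For{$t=1,\dots,N$}{
Obtain $\mu_t^e$ from the copy of \texttt{Hedge} of each $e$\;
Play $i_t\sim\mu_t=\sum_eP_t(e)\mu_t^e$ and observe $j_t,r_t$\;
\For{$e\in\mathcal E$}{
Apply to $\theta^e$, in order, the repairs in $e$ whose first coordinate is $t$\;
Give the gain vector $u_t^{\theta^e}+2\omega_t$ to the copy of \texttt{Hedge} of $e$\;
$\theta^e\leftarrow V_{t+1}^{-1}(V_t\theta^e+z_{t,i_t}r_t)$\;
}
If the round is regular, update the weights using \eqref{eq:update}\;
}
\end{algorithm}

\subsubsection{A Layered Algorithm for Non-Reactive Opponents}
\texttt{LayerLinMat} has layers $l=0,\dots,l_*$, where $l_*=\lceil\log_2N\rceil$. Layer $l$ runs a copy of \texttt{Hedge}$(\Pi_{\rm sp})$ with proposals $\mu_t^l$. In each round the algorithm independently draws a label $l_t$, equal to $l$ with probability $p_l=2^l/(2^{l_*+1}-1)$, and plays $i_t\sim\mu_t^{l_t}$. Thus $\mu_t=\sum_lp_l\mu_t^l$.

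Layer $l$ forms a design matrix $V_t^l$ and an ordinary ridge estimate $\hat\theta_t^l$, with regularizer $B^{-2}I$, from the earlier rounds labeled $l$. Define $w_t^l$, $\omega_t^l$, the surrogate $u_t^l$ and accuracy as above, using $V_t^l$, $\hat\theta_t^l$ and $\alpha'=1+2\sqrt\ell$ in place of $V_t$, $\theta$ and $\alpha$. In every round, layer $l$ receives the gain vector
\begin{equation}\label{eq:layer}
u_t^{l-1}-2\omega_t^{l-1}+8\omega_t^l,\qquad\text{where }u_t^{-1}\equiv0,\quad\omega_t^{-1}\equiv1 .
\end{equation}
The payoffs collected by a layer therefore affect only higher layers.

\subsection{Main Results}

\begin{theorem}\label{thm:upper}
Under Assumption \ref{ass}, against every opponent, \texttt{RepairLinMat}$(\Pi_{\rm sp})$ satisfies, with probability at least $1-\delta$,
\[
\hSR\le C\min\big\{(n\ell)^{1/4},\sqrt\beta\big\}\sqrt{\beta KT}.
\]
In particular, $\delta=1/(2N)$ gives $\SR=\tO(n^{1/4}\sqrt{SKT})$. Moreover, for every finite class $\Pi$, \texttt{RepairLinMat}$(\Pi)$ satisfies, with probability at least $1-\delta$,
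\begin{equation}\label{eq:policy}
\mathcal R(\Pi)\le C\alpha\sqrt{\beta KT}+9\sqrt{KT\ln|\Pi|}.
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:lower}
There are universal constants $c,n_0>0$ with the following property. Suppose that $\bar n:=\min\{n_1,S,(\log_2n_2)^2\}\ge n_0$ and $KT\ge S^2$. Then there is a deterministic sequence of expert games, which may be disclosed to the learner in advance, such that every algorithm has
\[
\SR\ge\frac{c}{\ln^3\bar n}\min\big\{K\sqrt{\bar nT},\ \bar n^{1/4}\sqrt{SKT}\big\}
\]
for some $\theta^*$ and some opponent. In this instance $\|\theta^*\|_2\le1$, all entries of the true games lie in $[-1/2,1/2]$, and the noise is i.i.d.\ $\mathcal N(0,1)$.
\end{theorem}

\begin{corollary}\label{cor:minimax}
Let $n\ge n_0$, $n_2\ge2^{\sqrt n}$ and $KT\ge S^2$. The minimax saddle-point regret under Assumption \ref{ass} is
\[
\tilde\Theta\Big(\min\big\{K\sqrt{nT},\ n^{1/4}\sqrt{SKT}\big\}\Big),
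\]
whether the expert games are known in advance or chosen adaptively.
\end{corollary}

\begin{theorem}\label{thm:passive}
Let Assumption \ref{ass} hold. Suppose that the expert games and $\nu_1,\dots,\nu_N$ are fixed before play, possibly as functions of $\theta^*$. Suppose also that the noises are independent of each other and of both players' random draws. Then \texttt{LayerLinMat} satisfies $\hSR\le C\ell\sqrt{\beta KT}$ with probability at least $1-\delta$.
\end{theorem}

\begin{remark}~
\begin{enumerate}
\item[(a)] The bound on $\hSR$ in Theorem \ref{thm:upper} never exceeds $C\beta\sqrt{KT}$, however large $n_1$ is. Up to logarithms, it is therefore never worse than the bound of \cite{pan}.
\item[(b)] In \eqref{eq:policy} the policy class is charged only at its full-information rate. Taking $\Pi=\Pi_{\rm ep}$ bounds the episodic external regret by $\tO(n^{1/4}\sqrt{SKT}+K\sqrt T)$. Restarting \texttt{Exp3} in each episode gives $\tO(K\sqrt{n_1T})$.
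\item[(c)] Theorem \ref{thm:passive} covers an opponent who always plays a saddle-point strategy, as in the experiment of \cite{pan}. It also applies to the games of Theorem \ref{thm:lower}. The extra factor $\bar n^{1/4}$ there is thus caused by the opponent's reactions.
\end{enumerate}
\end{remark}

\subsection{Regret Analysis}

\subsubsection{Technical Lemmas}
Let $x_1,\dots,x_N\in[0,1]^S$, $A_1=B^{-2}I$ and $A_{t+1}=A_t+x_tx_t^\top$. The determinant--trace inequality gives the elliptical potential bound \cite{abbasi}
\begin{equation}\label{eq:ellip}
\frac12\sum_t\min\{1,\|x_t\|^2_{A_t^{-1}}\}\le\sum_t\ln\big(1+\|x_t\|^2_{A_t^{-1}}\big)=\ln\frac{\det A_{N+1}}{\det A_1}\le S\ln(1+NB^2)\le\frac\beta{10}.
\end{equation}
The first lemma is a version of the repair-counting argument of \cite{jin} that also controls the prediction errors.

\begin{lemma}\label{lem:pot}
Let $r_t=\ip{\theta^*}{x_t}+\zeta_t$, where $x_t\in[0,1]^S$ is predictable and $\zeta_t$ is adapted and conditionally sub-Gaussian with variance proxy $5/4$. Let $\theta_1=0$ and $\theta_{t+1}=A_{t+1}^{-1}(A_t\theta'_t+x_tr_t)$, where the $\theta'_t$ are any predictable vectors. With probability at least $1-\delta/8$,
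\[
\sum_t\Big(\|\theta_t-\theta^*\|_{A_t}^2-\|\theta'_t-\theta^*\|_{A_t}^2\Big)+\frac12\sum_t\frac{\ip{\theta'_t-\theta^*}{x_t}^2}{1+\|x_t\|^2_{A_t^{-1}}}\le\beta .
\]
\end{lemma}

\begin{proof}
Put $a_t=\ip{\theta'_t-\theta^*}{x_t}$ and $q_t=\|x_t\|^2_{A_{t+1}^{-1}}$, so that $1-q_t=(1+\|x_t\|^2_{A_t^{-1}})^{-1}$. Since $\theta_{t+1}=\theta'_t+A_{t+1}^{-1}x_t(\zeta_t-a_t)$, expanding the square gives
\[
\|\theta_{t+1}-\theta^*\|^2_{A_{t+1}}=\|\theta'_t-\theta^*\|_{A_t}^2+Z_t-\tfrac12(1-q_t)a_t^2,
\]
where $Z_t=q_t\zeta_t^2+(1-q_t)(2a_t\zeta_t-a_t^2/2)$. We have $\|\theta_1-\theta^*\|_{A_1}^2\le1$. Summing over $t$ shows that the left side of the claim is at most $1+\sum_tZ_t$.

Conditionally on the past, \eqref{eq:square} gives $\E\exp(q_t\zeta_t^2/5)\le(1-q_t/2)^{-1/2}$. Also
\[
\E\exp\Big(\frac{(1-q_t)(2a_t\zeta_t-a_t^2/2)}5\Big)\le\exp\Big(\frac{(1-q_t)^2a_t^2-(1-q_t)a_t^2}{10}\Big)\le1 .
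\]
By Cauchy--Schwarz, $\E\exp(Z_t/10)\le(1-q_t/2)^{-1/4}\le(1-q_t)^{-1/8}$. Markov's inequality for the resulting supermartingale and \eqref{eq:ellip} give
\[
\sum_tZ_t\le\tfrac54S\ln(1+NB^2)+10\ln(8/\delta)\le\beta-1
\]
with probability at least $1-\delta/8$.
\end{proof}

\begin{lemma}\label{lem:master}
Run the master with any finite family $\mathcal E$ of advisers and any $\mathcal G_t$-measurable vectors $\omega_t\in[0,1]^{n_1}$. With probability at least $1-3\delta/8$, all $e\in\mathcal E$ satisfy
\[
\sum_t\Big(\ip{\mu_t^e-\mu_t}{y_t}+4\ip{\mu_t^e}{\omega_t}\Big)\le20\sqrt{nN\Lambda}+14\Lambda+21\beta+20\sum_t\ip{\mu_t}{\omega_t}.
\]
\end{lemma}

\begin{proof}
Write $\E_t=\E[\,\cdot\mid\mathcal G_t]$, let $\sum'$ denote a sum over regular rounds, and put
\[
d_t^e=\ip{\mu_t^e-\mu_t}{y_t}\in[-1,1],\qquad s_t^e=\min\{1,\gamma v_t^e\},\qquad\rho_t=|\bar r_t-\ip{\mu_t}{y_t}| .
\]

\emph{The baseline.} By Hoeffding's lemma, $r_t-\ip{\theta^*}{\bar z_t}$ has variance proxy $1/4+1$ given $\mathcal G_t$. Apply Lemma \ref{lem:pot} with $x_t=\bar z_t$ and $\theta'_t=\theta_t$. It gives $\sum'\rho_t^2\le4\beta$ with probability at least $1-\delta/8$. By \eqref{eq:ellip}, at most $\beta$ rounds are irregular.

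\emph{One round.} All weights are positive, so the support of $\mu_t^e$ lies in that of $\mu_t$. Hence $x_t^e$ is in the range of $\Sigma_t$, and
\[
\E_tX_t^e=(x_t^e)^\top\Sigma_t^+\Sigma_t\theta^*=d_t^e,\qquad
\E_t(X_t^e)^2\le v_t^e\big(1+(1+\rho_t)^2\big)\le v_t^e(3+2\rho_t^2).
\]
We claim that, for both signs,
\begin{equation}\label{eq:mgf}
\E_t\exp(\pm g_t^e)\le1\pm\gamma d_t^e+3\gamma s_t^e+2\gamma\rho_t^2 .
\end{equation}
If $\gamma v_t^e\le1$, this follows from $\exp(\clip x)\le1+x+x^2$, which holds for all real $x$. Otherwise $g_t^e=0$ and $s_t^e=1$, and it follows from $|d_t^e|\le1$.

\emph{Each weight is large.} Use \eqref{eq:mgf} with the minus sign, Markov's inequality and a union bound. With probability at least $1-\delta/8$, all $e$ satisfy $\sum'g_t^e\ge\gamma\sum'(d_t^e-3s_t^e-2\rho_t^2)-\Lambda$. Equivalently,
\begin{equation}\label{eq:low}
{\sum}'(g_t^e+\gamma h_t^e)\ge\gamma{\sum}'\big(d_t^e+4\ip{\mu_t^e}{\omega_t}-2\rho_t^2\big)-\Lambda .
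\end{equation}

\emph{The total weight is small.} We have $\sum_eP_t(e)d_t^e=0$. By convexity,
\[
\sum_eP_t(e)v_t^e\le\sum_i\mu_t(i)\|z_{t,i}-\bar z_t\|^2_{\Sigma_t^+}=\operatorname{rank}\Sigma_t\le n,
\]
so $\sum_eP_t(e)s_t^e\le\gamma n$. Since $g_t^e\le1$ and $0\le\gamma h_t^e\le1$, we have $\exp(g_t^e+\gamma h_t^e)\le\exp(g_t^e)+5\gamma h_t^e$. Together with \eqref{eq:mgf}, this gives
\[
\E_t\sum_eP_t(e)\exp(g_t^e+\gamma h_t^e)\le1+18\gamma^2n+2\gamma\rho_t^2+20\gamma\ip{\mu_t}{\omega_t}.
\]
The sum on the left is the growth factor of the total weight, which starts at $|\mathcal E|$ and dominates each individual weight. By Markov's inequality, with probability at least $1-\delta/8$, all $e$ satisfy
\begin{equation}\label{eq:up}
{\sum}'(g_t^e+\gamma h_t^e)\le\Lambda+{\sum}'\big(18\gamma^2n+2\gamma\rho_t^2+20\gamma\ip{\mu_t}{\omega_t}\big).
\end{equation}

Combine \eqref{eq:low} and \eqref{eq:up} and divide by $\gamma$. The terms in $\rho_t^2$ contribute at most $16\beta$, and the irregular rounds add at most $5\beta$. Finally, $2\Lambda/\gamma+18\gamma nN\le14\Lambda+20\sqrt{nN\Lambda}$.
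\end{proof}

\begin{lemma}\label{lem:value}
For any algorithm, $\hSR\le\mathcal R(\Pi_{\rm sp})+2+\sqrt{\beta N}$ with probability at least $1-\delta/8$.
\end{lemma}

\begin{proof}
Let $\theta$ be the net point closest to $\theta^*$, and let $\pi$ be its policy. The entries of $M_t(\theta)$ and $M_t$ differ by at most $1/N$, so $\pi_t^\top M_t\nu_t\ge\val(M_t)-2/N$. Both $\pi_t$ and $\mu_t$ are determined before $j_t$ is drawn. Hence $\ip{\pi_t-\mu_t}{M_t\nu_t-y_t}$ is a martingale difference bounded by $2$ in absolute value. The Azuma--Hoeffding inequality finishes the proof.
\end{proof}

\subsubsection{The Proof of Main Results}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
For the analysis only, run one more estimate $\theta$ on the data of the algorithm, starting from $0$. In round $t$, as long as $\theta$ is not accurate, take the first violating row $i$ and apply the repair $(t,i,\sigma)$, where $\sigma$ is opposite to the sign of $\ip{\theta-\theta^*}{z_{t,i}}$. Then make the ridge update of Algorithm \ref{alg}. Each repair changes $\|\theta-\theta^*\|_{V_t}^2$ by
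\[
\alpha^2-2\alpha\,|\ip{\theta-\theta^*}{z_{t,i}}|/w_t(i)<-\alpha^2 .
\]
The loop therefore terminates, and its outcome is $\mathcal G_t$-measurable. Apply Lemma \ref{lem:pot} with $x_t=z_{t,i_t}$, conditioning on $\mathcal G_t$ and $i_t$. With probability at least $1-\delta/8$, the total number of repairs is less than $\beta/\alpha^2$. The repairs then form a list $e^*\in\mathcal E$. By induction on $t$, adviser $e^*$ holds exactly this estimate, so it is accurate whenever it computes a gain vector.

By \eqref{eq:clip}, the gain vector of $e^*$ lies coordinatewise between $y_t-y_t(i_t^\circ)$ and $y_t-y_t(i_t^\circ)+4\omega_t$. Thus \eqref{eq:hedge} gives
\[
\mathcal R(\Pi)\le9\sqrt{N\ln|\Pi|}+\sum_t\Big(\ip{\mu_t^{e^*}-\mu_t}{y_t}+4\ip{\mu_t^{e^*}}{\omega_t}\Big).
\]
Lemma \ref{lem:master} holds for all advisers at once, so it applies to the random list $e^*$. We bound the terms on its right side.

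By \eqref{eq:ellip} and Cauchy--Schwarz, $\sum_t\omega_t(i_t)\le\alpha\sqrt{\beta N}$. The Azuma--Hoeffding inequality then gives $\sum_t\ip{\mu_t}{\omega_t}\le2\alpha\sqrt{\beta N}$ with probability at least $1-\delta/8$.

Next, either $\alpha^2=\beta$ and $p=0$, or $\alpha^4=n\ell$ and $p\le\beta/\alpha^2$. In both cases $np\ell\le\alpha^2\beta$. Also $n\ln(8/\delta)\le\min\{n\ell,\beta^2\}=\alpha^4\le\alpha^2\beta$. Hence $n\Lambda\le2\alpha^2\beta$.

We may assume $\alpha^2\beta\le N$, since otherwise \eqref{eq:policy} follows from $\mathcal R(\Pi)\le N$. Then every term on the right side of Lemma \ref{lem:master} is at most $C\alpha\sqrt{\beta N}$. This proves \eqref{eq:policy} with probability at least $1-5\delta/8$. Lemma \ref{lem:value} and $\ln|\Pi_{\rm sp}|\le\beta$ give the bound on $\hSR$. The bound on $\SR$ follows because $\hSR\le N$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:minimax}]
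The lower bound is Theorem \ref{thm:lower} with $\bar n=n$, and Theorem \ref{thm:upper} attains the second term of the minimum. For the first term, run the master with the policies of $\Pi_{\rm ep}$ as advisers, $\omega_t=0$ and $\delta=1/(2N)$. Then $\Lambda=\tO(K)$, and Lemma \ref{lem:master} gives $\SR=\tO(K\sqrt{nT}+K+S)$. The last two terms are dominated by the first because $S\le\sqrt{KT}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:passive}]
Generate each row $i_t$ from an independent uniform variable, and fix a layer $l$. Condition on these variables, on all labels and columns, and on the noises of the rounds with label less than $l$. By \eqref{eq:layer} and induction over layers and rounds, the rows played by layers $0,\dots,l$ are then deterministic. The noises of the rounds labeled $l$ are still independent with variance proxy $1$. We have
\[
\ip{\hat\theta_t^l-\theta^*}{z_{t,i}}=\sum_{s<t:\,l_s=l}z_{t,i}^\top(V_t^l)^{-1}z_{s,i_s}\eta_s-B^{-2}z_{t,i}^\top(V_t^l)^{-1}\theta^* .
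\]
The sum has variance proxy $w_t^l(i)^2$, and the last term is at most $w_t^l(i)$ in absolute value. So the error exceeds $\alpha'w_t^l(i)$ with probability at most $2\exp(-2\ell)$. There are at most $n_1N^2$ triples $(l,t,i)$. With probability at least $1-\delta/8$, all the estimates are therefore accurate.

On this event, \eqref{eq:clip} shows that the gain \eqref{eq:layer}, up to a constant vector, lies between $y_t-4\omega_t^{l-1}+8\omega_t^l$ and $y_t+8\omega_t^l$. For $l=0$ this follows directly from Assumption \ref{ass}. Fix $\pi\in\Pi_{\rm sp}$ and put $W_l=\sum_t\ip{\pi_t}{\omega_t^l}$. By \eqref{eq:hedge},
\[
\sum_t\ip{\pi_t-\mu_t^l}{y_t}\le9\sqrt{\beta N}+4W_{l-1}-8W_l+8\sum_t\ip{\mu_t^l}{\omega_t^l}.
\]
Multiply by $p_l$ and sum over $l$. Since $p_{l+1}=2p_l$, the terms in $W$ telescope to at most $4p_0W_{-1}=4p_0N\le4$.

The quantity $\sum_lp_l\ip{\mu_t^l}{\omega_t^l}$ is the conditional mean of $\omega_t^{l_t}(i_t)$. Applying \eqref{eq:ellip} in each layer and then Cauchy--Schwarz gives $\sum_t\omega_t^{l_t}(i_t)\le\alpha'\sqrt{(l_*+1)\beta N}\le C\ell\sqrt{\beta N}$. The Azuma--Hoeffding inequality and Lemma \ref{lem:value} complete the proof.
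\end{proof}

\subsection{Computational Issue}
Our guarantees are statistical. The classes $\Pi_{\rm sp}$ and $\mathcal E$ are exponentially large, and we do not claim a polynomial-time implementation. Our algorithms also revise their strategy in every round. The protocol of \cite{pan} allows this, although \texttt{OFULinMat} revises only once per episode.

\section{CASE STUDY}\label{sec:case}

We now prove Theorem \ref{thm:lower} by analyzing a specific family of games. Notation introduced in this section is local to it.

The learner's rows are grouped into $m$ clusters of $m$ rows. Time is divided into blocks, and each block hides one good row. Giving every row its own coefficient would use $m^2$ expert games per block. We use only $\tO(m)$, with the side effect that the good row shifts the payoffs of the other rows in its cluster. The opponent can cancel this shift by a suitable column, but no column cancels the advantage of the good row. The cancelling column is encrypted by a key stored in $\theta^*$, so observing it says nothing about the good row. Each block uses up one key, which occupies $\tO(m)$ expert games.

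\subsection{Set Up}

\subsubsection{Parameters}
For a power of two $m$, let
\[
D=1000\log_2m,\qquad L=mD^2,\qquad S_0=5mLD .
\]
Take the largest $m$ with $5mD^3\le\sqrt{\bar n}$. Then
\begin{equation}\label{eq:sizes}
m\ge c\sqrt{\bar n}/\ln^3\bar n,\qquad m^2\le n_1,\qquad m^L2^m\le n_2,\qquad S_0\le S .
\end{equation}
By choosing $n_0$ large, we may assume that $m$ exceeds any given constant. Put
\[
H=\min\Big\{K,\frac m2\Big\lfloor\frac S{S_0}\Big\rfloor\Big\},\qquad
T'=T\Big\lfloor\frac KH\Big\rfloor,\qquad
\tau=\Big\lceil\frac{400T'}{m^2}\Big\rceil,\qquad
\Delta=\sqrt{10^{-5}/\tau}.
\]
There are $H$ \emph{blocks} of $T'$ rounds, each made of whole episodes. In any remaining episodes all expert games are zero. Consecutive blocks are grouped into \emph{epochs} of $m/2$ blocks, the last of which may be shorter. Since $Hm\le S/2$ and $N\ge S^2$,
\begin{equation}\label{eq:block}
T'\ge N/(2H)\ge m^2,\qquad \tau\le401T'/m^2\le T'/25 .
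\end{equation}

\subsubsection{The Games}
Let $G=\mathbb F_2^{\log_2m}$. A character of $G$ is a map $\chi:G\to\{\pm1\}$ with $\chi(x+x')=\chi(x)\chi(x')$. Nontrivial characters have mean zero. We use the usual random construction of small-bias sets (cf.\ \cite{naor}).

\begin{lemma}\label{lem:kernel}
There are nontrivial characters $\chi_{l,d}$, for $0\le l\le L$ and $1\le d\le D$, such that the functions $\phi_l=\frac1D\sum_d\chi_{l,d}$ and $\bar\phi=\frac1L\sum_{l=1}^L\phi_l$ satisfy
\[
\phi_l(0)=1,\qquad|\phi_l(x)|\le1/8,\qquad|\bar\phi(x)|\le m^{-1/2}\qquad\text{for all $l$ and all $x\ne0$.}
\]
\end{lemma}

\begin{proof}
Draw the characters independently and uniformly from the nontrivial ones. For $x\ne0$, each $\chi_{l,d}(x)$ has mean $-1/(m-1)$. By Hoeffding's inequality and a union bound, the failure probability is at most $2m(L+1)\exp(-D/200)+2m\exp(-D^3/8)$. This is less than $1$ for large $m$.
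\end{proof}

For $i\in G$ and $v\in G^L$, define
\[
f_i(v)=\frac2L\sum_{l=1}^L(\phi_l-\phi_0)(i+v_l).
\]
Each $\phi_l-\phi_0$ has mean zero and is bounded by $1/4$ in absolute value, so $|f_i(v)|\le1/2$.

Independently for each epoch, draw the following independent objects:
\begin{itemize}
\item a uniform \emph{key} $\xi_a\in G^L$ for each cluster $a\in[m]$;
\item a uniformly random sequence of distinct clusters $a_b$, one for each block $b$ of the epoch;
\item a uniform $h_b\in G$ for each block $b$.
\end{itemize}
Rows are pairs $(a,i)\in[m]\times G$. Columns are pairs $(s,A)$, where $s\in G^L$ and $A\subseteq[m]$ is the set of \emph{active} clusters. Surplus rows are zero, and surplus columns repeat an existing column. In block $b$ the true game is
\begin{equation}\label{eq:game}
M_{(a,i),(s,A)}=\Delta\Big(\ind\{a=a_b\}\,\phi_0(i+h_b)+\ind\{a\in A\}\,f_i(s+\xi_a)\Big).
\end{equation}
All entries are at most $3\Delta/2\le1/2$ in absolute value. The \emph{good row} $(a_b,h_b)$ earns at least $\Delta/2$ against every column, so
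\begin{equation}\label{eq:val}
\val(M)\ge\Delta/2 .
\end{equation}

\begin{lemma}\label{lem:realize}
The games \eqref{eq:game} are linear combinations of a deterministic sequence of $S$ expert games with entries in $\{0,1\}$. The coefficient vector $\theta^*$ is the same in all episodes and satisfies $\|\theta^*\|_2\le1$.
\end{lemma}

\begin{proof}
Expand \eqref{eq:game} in characters.
\begin{itemize}
\item For each block $b$, cluster $a'$ and $d\le D$, take the matrix $\ind\{a=a'\}\chi_{0,d}(i)$, set to zero outside that block. Its coefficient is $\ind\{a'=a_b\}\Delta\chi_{0,d}(h_b)/D$.
\item For each epoch, cluster $a'$, $1\le l\le L$, $d\le D$ and $l'\in\{l,0\}$, take the matrix $\ind\{a=a',\,a\in A\}\chi_{l',d}(i+s_l)$, set to zero outside that epoch. Its coefficient is $\pm2\Delta\chi_{l',d}(\xi_{a',l})/(LD)$, with the minus sign for $l'=0$.
\end{itemize}
Split each matrix into its positive and negative parts. This uses at most $m^2D+4mLD\le S_0$ expert games per epoch, and there are at most $\lfloor S/S_0\rfloor$ epochs. Any remaining expert games are zero and have coefficient zero.

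A block contributes $2\Delta^2/D$ to $\|\theta^*\|_2^2$, and the keys of an epoch contribute $16m\Delta^2/(LD)$. Hence $\|\theta^*\|_2^2\le H\Delta^2\le Hm^2/T'\le2(Hm)^2/N\le1$.
\end{proof}

\subsubsection{The Opponent}
Define
\[
\psi_l(x)=\big(\chi_{l,1}(x),\dots,\chi_{l,D}(x),\chi_{0,1}(x),\dots,\chi_{0,D}(x)\big),\qquad
\Psi(\xi)=\big(\psi_l(\xi_l)\big)_{l=1}^L\in\{\pm1\}^{2LD}.
\]
Then $\Delta f_i(s+\xi)=\ip{U(s,i)}{\Psi(\xi)}$, where the $l$th part of $U(s,i)$ is $\frac{2\Delta}{LD}\psi_l(i+s_l)$ with its last $D$ signs reversed.

At the start of block $b$, call a cluster \emph{unused} if it differs from $a_{b'}$ for all earlier blocks $b'$ of the epoch. For an unused cluster $a$, consider the earlier rounds of the epoch in which the learner played in $a$ while $a$ was active. In such a round $r_t=\ip{U_t}{\Psi(\xi_a)}+\eta_t$, where $U_t$ is the vector $U(s,i)$ of that round. Summing over these rounds, put
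\[
J_a=\sum_tU_tU_t^\top,\qquad Y_a=\sum_tU_tr_t .
\]
Let $\epsilon=D^{-2}$, and abbreviate $J=J_{a_b}$ and $\xi=\xi_{a_b}$. The opponent acts as follows.
\begin{enumerate}
\item If $J\preceq\epsilon I$, he draws $g\sim\mathcal N(0,I)$ and computes
\[
o=(\epsilon I-J)^{1/2}\Psi(\xi)+g,\qquad Y=Y_{a_b}+(\epsilon I-J)^{1/2}o .
\]
He forms the distributions $Q_l(x)\propto\exp\ip{Y^{(l)}}{\psi_l(x)}$ on $G$, where $Y^{(l)}$ is the $l$th part of $Y$. Call the block \emph{armed} if $J\preceq\epsilon I$ and $Q_l(x)\ge1/(2m)$ for all $l$ and $x$.
\item If the block is armed, he chooses the coordinates of $s$ independently. With probability $1/(2mQ_l(\xi_l))$ he sets $s_l=h_b+\xi_l$, and otherwise he draws $s_l$ uniformly. If the block is not armed, he draws $s$ uniformly.
\item In each round of the block he plays $(s,A)$, where $A$ is the set of clusters played fewer than $m\tau$ times so far in the block.
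\end{enumerate}
This strategy uses only $\theta^*$, the past actions and payoffs, and private randomness. Step 3 limits what the learner can find out about any one key. Step 1 tops up her observations to a fixed total precision, which will make the posterior a product. A similar reduction of adaptive Gaussian observations to a single one appears in \cite{smith}.

\subsection{Methodology and Results}
We bound the regret on average over the random $\theta^*$. By conditioning on the learner's random seed, we may assume that she is deterministic.

Fix a block $b$. Let $\mathcal F$ be generated by the actions and payoffs before the block, the good rows of all earlier blocks, the keys of earlier epochs, and the keys of the used clusters of this epoch.

\begin{lemma}\label{lem:pad}~
\begin{enumerate}
\item[(a)] Given $\mathcal F$, the good row $(a_b,h_b)$ is uniform over the rows of unused clusters. It and the keys of the unused clusters are mutually independent.
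\item[(b)] Given $\mathcal F$, $(a_b,h_b)$ and $(\xi_a)_{a\ne a_b}$, the string $s$ is uniform on $G^L$.
\item[(c)] Given $h_b$ and that the block is armed, the coordinates of $s+\xi_{a_b}$ are independent. The law of each is the equal mixture of the point mass at $h_b$ and the uniform law.
\item[(d)] The block is armed with probability at least $0.995$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The conditional laws of the opponent's earlier moves involve only quantities revealed by $\mathcal F$. As a function of the unrevealed variables, the likelihood of the history is therefore proportional to
\[
\prod_{a\text{ unused}}\exp\Big(\ip{Y_a}{\Psi(\xi_a)}-\tfrac12\Psi(\xi_a)^\top J_a\Psi(\xi_a)\Big).
\]
This factors over the keys and does not involve $(a_b,h_b)$.

(b), (c) Condition on $\mathcal F$, $(a_b,h_b)$ and the other keys. If $J\preceq\epsilon I$, condition also on $o$. Multiplying by the Gaussian likelihood of $o$ shows that the posterior of $\xi=\xi_{a_b}$ is proportional to
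\[
\exp\Big(\ip{Y}{\Psi(\xi)}-\tfrac\epsilon2\|\Psi(\xi)\|_2^2\Big).
\]
The norm is constant, so this posterior is $\bigotimes_lQ_l$.

The conditioning determines whether the block is armed. If it is not, then $s$ is uniform by construction. If it is, the pairs $(\xi_l,s_l)$ are independent over $l$. For each $x\in G$, the probability that $\xi_l=x$ and the first option in step 2 is taken equals $1/(2m)$. So that option has probability $1/2$, and given it, $s_l$ is uniform and $s_l+\xi_l=h_b$. Given the second option, both $s_l$ and $s_l+\xi_l$ are uniform. This proves (b) and (c).

(d) By (b) applied to the earlier blocks of the epoch, their strings $s^{b'}$ are independent and uniform. Define the seminorm
\[
\|x\|_*=\Big(\sum_{b'}\max_{i\in G}\ip{x}{U(s^{b'},i)}^2\Big)^{1/2}.
\]
Step 3 ensures that $x^\top Jx\le m\tau\|x\|_*^2$.

Fix a unit vector $x$ and $i\in G$. For uniform $s$, the variable $\ip{x}{U(s,i)}$ is a sum of $L$ independent centered terms, the $l$th bounded by $\frac{2\Delta}{LD}\sqrt{2D}\,\|x^{(l)}\|_2$ in absolute value. It thus has variance proxy $\varsigma^2=8\Delta^2/(L^2D)$. Bounding the maximum of $m$ exponentials by their sum and using \eqref{eq:square}, we get
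\[
\E\exp\big(\|x\|_*^2/(4\varsigma^2)\big)\le(\sqrt2\,m)^{m/2}.
\]
Take a $1/2$-net of the unit sphere with at most $5^{2LD}$ points. Except with probability
\[
5^{2LD}(\sqrt2\,m)^{m/2}\exp(-5LD)\le\exp(-LD),
\]
all net points satisfy $\|x\|_*^2\le20\varsigma^2LD$. The maximum of a seminorm on the sphere is at most twice its maximum on the net. On this event, therefore,
\[
\|J\|_{\rm op}\le80\,m\tau\varsigma^2LD=640\,\tau\Delta^2/D^2\le\epsilon .
\]

When $J\preceq\epsilon I$, we have $Y-\epsilon\Psi(\xi)=\sum_tU_t\eta_t+(\epsilon I-J)^{1/2}g$. For any fixed vector $x$, integrating over $g$ gives
\begin{align*}
\E\Big[\ind\{J\preceq\epsilon I\}\exp\ip{x}{Y-\epsilon\Psi(\xi)}\Big]
&\le\exp\big(\epsilon\|x\|_2^2/2\big)\,\E\exp\Big(\sum_t\ip{x}{U_t}\eta_t-\tfrac12x^\top Jx\Big)\\
&=\exp\big(\epsilon\|x\|_2^2/2\big).
\end{align*}
The equality is the Gaussian exponential martingale, in the filtration in which $\theta^*$ is known from the start.

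Now $\|\psi_l(x)\|_2^2=2D$. A Chernoff bound and a union bound show that, outside an event of probability $2mL\exp(-D/144)$, the condition $J\preceq\epsilon I$ implies
\[
|\ip{Y^{(l)}}{\psi_l(x)}|\le2D\epsilon+1/6\le1/3\qquad\text{for all $l$ and all $x\in G$.}
\]
In that case $Q_l(x)\ge\exp(-2/3)/m\ge1/(2m)$. Both failure probabilities tend to zero as $m\to\infty$.
\end{proof}

\begin{lemma}\label{lem:blockregret}
The expected regret in block $b$ is at least $\Delta T'/10$.
\end{lemma}

\begin{proof}
\emph{A reference run.} Let $\tilde\xi_a=\xi_a$ for $a\ne a_b$. For $a=a_b$, draw $\tilde\xi_a$ afresh from the law of the key of that cluster given $\mathcal F$. By Lemma \ref{lem:pad}(a,b), the three objects $(a_b,h_b)$, $s$ and $(\tilde\xi_a)_a$ are independent given $\mathcal F$, and $s$ is uniform.

The reference run plays block $b$ from the same history, with the same learner, the same string $s$ and the same rule for $A$. It uses fresh noise and the mean payoffs $\Delta\ind\{a\in A\}f_i(s+\tilde\xi_a)$. Given $\mathcal F$, it is independent of the good row.

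In either run, let $F$ be the event that during the block the cluster $a_b$ is played at least $m\tau$ times or the good row is played at least $\tau$ times. At least $m/2$ clusters are unused. In the reference run, Markov's inequality therefore gives
\begin{equation}\label{eq:ref}
\Pp_{\rm ref}(F)\le\frac{2T'/m}{m\tau}+\frac{2T'/m^2}{\tau}\le0.01 .
\end{equation}

\emph{The shift is cancelled.} Let $E$ be the event that
\begin{align*}
|f_i(s+\tilde\xi_a)|&\le m^{-1/2}&&\text{for all }(a,i),\\
|\phi_0(i+h_b)+f_i(s+\xi_{a_b})|&\le2m^{-1/2}&&\text{for all }i\ne h_b .
\end{align*}
If $v$ has independent coordinates, Hoeffding's inequality shows that $f_i(v)$ is within $m^{-1/2}$ of its mean except with probability $2\exp(-2L/m)=2\exp(-2D^2)$. For $v=s+\tilde\xi_a$, which is uniform, the mean is zero. For $v=s+\xi_{a_b}$ in an armed block, Lemma \ref{lem:pad}(c) shows that the mean is $\bar\phi(i+h_b)-\phi_0(i+h_b)$. Lemmas \ref{lem:kernel} and \ref{lem:pad}(d) and a union bound now give $\Pp(E)\ge0.99$.

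\emph{The two runs are close.} Condition on $\mathcal F$, $(a_b,h_b)$, $s$, $(\xi_a)_a$ and $(\tilde\xi_a)_a$, with values in $E$. Stop each run as soon as $F$ occurs. Until then the cluster $a_b$ is active. The mean payoffs of the two runs agree outside that cluster. They differ by at most $2\Delta$ on the good row and by at most $3\Delta/\sqrt m$ on the other rows of the cluster. By the chain rule, the relative entropy between the stopped runs is at most
\[
\frac12\Big(\tau\cdot4\Delta^2+m\tau\cdot\frac{9\Delta^2}m\Big)\le7\cdot10^{-5}.
\]
By Pinsker's inequality their total variation distance is at most $0.01$. Averaging and using \eqref{eq:ref} gives $\Pp(E\cap F)\le0.02$ in the real run. Hence $\Pp(E\setminus F)\ge0.97$.

\emph{The regret.} By \eqref{eq:val}, we always have $\val(M_t)-y_t(i_t)\ge-\Delta$. On $E\setminus F$, every row other than the good one earns at most $2\Delta/\sqrt m\le\Delta/4$, and the good row is played fewer than $\tau\le T'/25$ times. On this event the sum of $\val(M_t)-y_t(i_t)$ over the block is at least
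\[
\frac{24T'}{25}\cdot\frac\Delta4-\frac{T'}{25}\,\Delta=\frac{\Delta T'}5 .
\]
Its expectation is thus at least $(0.97/5-0.03)\Delta T'\ge\Delta T'/10$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Lemma \ref{lem:realize} shows that the instance is admissible. By Lemma \ref{lem:blockregret} and \eqref{eq:block}, the regret averaged over $\theta^*$ is at least
\[
H\Delta T'/10\ge cHm\sqrt{T'}\ge c\sqrt{Hm^2N/2}.
\]
Some $\theta^*$ attains at least the average. Since $\lfloor S/S_0\rfloor\ge S/(2S_0)$, we have $Hm^2\ge\min\{Km^2,\,Sm/(20D^3)\}$. The theorem follows from \eqref{eq:sizes} and $D\le C\ln\bar n$.
\end{proof}

\section{CONCLUSIONS AND FUTURE WORKS}\label{sec:conclusion}

\subsection{Conclusions}
We have lowered the saddle-point regret of learning from $S$ expert games from $\tO(S\sqrt{\kappa KT})$ to $\tO(\min\{n_1,S\}^{1/4}\sqrt{SKT})$, for any number of opposing actions. When $KT\ge S^2$ and the opponent has sufficiently many actions, we have determined the minimax regret up to logarithms. Knowing the expert games in advance does not reduce this worst-case rate, whereas facing an opponent who does not react reduces it to $\tO(\sqrt{SKT})$.

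\subsection{Future Works}
Two questions remain open. The first concerns fixed expert games and a reactive opponent with few actions. Our lower bound weakens as $\log_2n_2$ falls below $\sqrt n$, and for polynomially many columns we do not know where the regret lies between $\sqrt{SKT}$ and $n^{1/4}\sqrt{SKT}$. The second is whether the rate of Theorem \ref{thm:upper} can be attained for games in polynomial time.

\end{document}
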